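\documentclass[10pt,conference,compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OL}{\texttt{OpenLog}}

\begin{document}

\title{Exact Reverse Engineering of Arbitrarily Deep Piecewise Linear Networks from API Logs:\\ A Polynomial Time Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact outputs of a piecewise linear model hidden behind an API determine its linear classifier on one region at a time. A deep network has exponentially many regions, so this does not reverse engineer the model. We show that a passive observer can nevertheless do so in polynomial time, at any depth. Take any fully connected ReLU or MaxOut network and perturb its parameters by an arbitrarily small random amount, keeping polynomially many bits of each weight and real biases. Our method, \OL{}, watches an arbitrary sequence of inputs on a finite grid and reads the outputs to polynomially many bits. It predicts each output exactly, as a rational combination of earlier outputs, and errs only polynomially many times on inputs that switch off no entire layer. For MaxOut networks, this covers every input. For ReLU networks, the remaining inputs are cryptographically hard. The polynomial does not depend on the depth, and no assumption is made on the input distribution. The main step recovers, by linear algebra on the log, a small space that contains the derivatives of the network's backward pass with respect to its unknown weights.
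\end{abstract}

\section{Introduction}

Many predictive models can be reached only through an API. Cong~\emph{et~al.}~\cite{cong} showed that this hides little locally when the model is piecewise linear. Their method, \texttt{OpenAPI}, queries points near an instance and solves an overdetermined linear system, which gives the exact linear classifier of the region containing the instance. They proposed reverse engineering the whole model as the next problem.

Repeating their method does not solve that problem. A deep network has exponentially many regions, and a new input will usually fall in a region that no earlier input has visited. Moreover, an auditor may have only a log of other people's calls, with no control over the inputs. In the worst case, the problem is cryptographically hard even with queries and at constant depth~\cite{cgkm}. The guarantee of \texttt{OpenAPI}, however, rests on exact outputs and on excluding degenerate coincidences. This suggests asking what the same two resources give globally.

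\emph{Can a non-degenerate piecewise linear network of arbitrary depth be reverse engineered in polynomial time from an arbitrary log of its exact outputs?} We prove that it can, when the weights have finite precision and the biases are real. Non-degeneracy is supplied by a random perturbation, which may be exponentially small, of a network chosen by an adversary. The inputs may be chosen by an adversary who knows the perturbed network. Our method, \OL{}, makes no query and needs only upper bounds on the size parameters. On a fully connected network, it predicts the output exactly on all but polynomially many of the inputs for which no layer is entirely switched off (Theorem~\ref{thm:main}). In particular, such networks are learnable on those inputs in polynomial time under every distribution. A version of the theorem also covers residual and densely connected networks.

Depth is the main difficulty. Expanding the output over the paths of the network gives exponentially many terms. We use instead the expansion over the biases, which has one term per neuron. Lattice reduction turns it into the backward pass of each logged input, in an unknown basis. This does not directly help with a new input, whose region is decided by the forward pass. Our key observation is that the quadratic equations satisfied by the log persist, with slightly different coefficients, when generic weights are moved. Differentiating them gives a linear system whose solution space is small and contains all derivatives with respect to the weights (Theorem~\ref{thm:tangent}). These derivatives contain enough of the forward pass to describe the correct prediction as the solution of a convex game that can be learned (Theorem~\ref{thm:game}).

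The result is about computational complexity. The running time and the required precision are large polynomials, far beyond deployed systems, and \OL{} returns a predictor rather than the original parameters.

Section~\ref{sec:rw} reviews related works and Section~\ref{sec:prob} defines the problem. Section~\ref{sec:method} develops \OL{} and proves its guarantee. Section~\ref{sec:cons} gives consequences and limits, and Section~\ref{sec:con} concludes.

\section{Related Works}
\label{sec:rw}

Four groups of works are related to ours.

First, the \textbf{query based methods} choose their own inputs. \texttt{OpenAPI}~\cite{cong} recovers one linear piece exactly. Model extraction attacks~\cite{tramer,carlini,rolnick} aim at the whole model, and those for deep ReLU networks search for points where a neuron switches. Chen~\emph{et~al.}~\cite{ckm} proved a polynomial time guarantee for one hidden layer under Gaussian inputs. These methods do not apply to a log.

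Second, the \textbf{passive learning methods} restrict the distribution or the depth. For one hidden layer and Gaussian inputs, polynomial time algorithms are known for perturbed weights~\cite{atv} and for positive output weights~\cite{ddwz}. Daniely~\emph{et~al.}~\cite{almost} learned random networks of constant depth to any fixed accuracy, in quasi-polynomial time for ReLU. Daniely~\cite{hier} learned deep hierarchical models from auxiliary labels that describe their internal layers. We know of no earlier polynomial time guarantee for ordinary fully connected networks of unbounded depth under arbitrary inputs.

Third, the \textbf{hardness results} show that some assumption is needed. Shallow networks are hard under arbitrary distributions~\cite{ks}, and two hidden layers are hard under Gaussian inputs~\cite{cgkm}. Daniely~\emph{et~al.}~\cite{dsv} showed that ReLU networks can remain hard after their parameters are perturbed. Section~\ref{sec:limits} uses their type of construction to explain the inputs that we exclude.

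Last, we borrow several \textbf{algorithmic tools}. The expansion of a network over its biases was used for interpretation in~\cite{fullgrad,biasmatters}. Lattice reduction~\cite{lll} was applied to noiseless regression in~\cite{zg} and to single neurons in~\cite{szb}; our Lemma~\ref{lem:lll} is a standard argument of this kind. Our convex relaxation is a theta body~\cite{gpt} built from samples, as in~\cite{cp}. Describing a network by a monotone operator goes back at least to~\cite{wk}, and learning online by the ellipsoid method to~\cite{mt}. Differentiating the kernel of a matrix of constant rank is classical~\cite{harris}. What we add is the recovery of weight derivatives from a log, and a game of constant degree for networks of any depth.

\section{Problem Definition}
\label{sec:prob}

The inputs lie in $\X=\{-R,\dots,R\}^d$, where $R\ge1$ may be exponentially large. A network has $L\ge 1$ hidden layers of \textbf{units}. A unit $U$ has at least two \textbf{branches} $t$ and outputs $h_U=\max_{t\in U}z_t$. At most one branch of a unit is \textbf{null}, with $z_t=0$. The others are \textbf{proper}. A proper branch in layer $l$ and the output of the network are
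\[
z_t=w_t^\top y^l+b_t,\qquad f=z_o=w_o^\top y^{L+1}+b_o .
\]
A ReLU has one proper and one null branch. A MaxOut unit has only proper branches. Let $n$ be the total number of hidden branches.

The vector $y^l$ has at most $n+d$ entries. Each is a fixed integer linear combination of the entries of the input $x$ and the outputs of layers before $l$. This allows residual and dense connections. The network is \textbf{plain} if $y^1=x$ and $y^{l+1}$ lists the outputs of layer $l$, that is, if it is an ordinary fully connected network.

Fix a failure probability $\tau\in(0,1)$ and a bound $M\ge1$. Put
\begin{gather*}
P=n+2,\qquad m=(P+d)^2,\qquad Y=2^n(4R+1)^d,\\
B=\lceil\log_2(36(n+1)mY^m/\tau)\rceil .
\end{gather*}
The \textbf{size} of the problem is $N=d+n+\log_2(2MR/\tau)$. Note that $L\le n$ and $B=\poly(N)$.

\begin{definition}
\label{def:pert}
A random network is \textbf{perturbed} if its weights and biases are independent, every weight is an integer that takes no value with probability above $2^{-B}$, and every bias has a density bounded by $M$. The weights, the biases and the coefficients defining the $y^l$ are at most $M$ in absolute value.
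\end{definition}

Integrality is only a choice of scale. Start from any network and any $\sigma\in(0,1]$, and let $B'=B+\lceil\log_2(1/\sigma)\rceil$. Replace each weight by a uniformly random multiple of $2^{-B'}$ within distance $\sigma$, and each bias by a uniformly random real number within distance $\sigma$. Multiplying layer $l$ by $2^{B'l}$, for $l\le L+1$, gives a perturbed network whose size is polynomial in the original size and $\log(1/\sigma)$.

For a softmax classifier, we take $f$ to be the logarithm of the ratio of two class probabilities, as in~\cite{cong}. After conditioning on the output parameters of the second class, it satisfies Definition~\ref{def:pert} with $2M$ in place of $M$.

We use the mistake bound model~\cite{littlestone}.

\begin{definition}
In each round, an adversary who knows the network presents $x\in\X$. The observer outputs earlier inputs $a^i$ and rational numbers $c_i$. It then receives an integer within $1$ of $2^pf(x)$, where $p$ is the \textbf{precision}. The prediction is \textbf{exact} if $f(x)=\sum_ic_if(a^i)$. The task is to make few inexact predictions, efficiently.
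\end{definition}

\section{Reverse Engineering Methods}
\label{sec:method}

We first describe the features that an output depends on, and a naive method that reads them from the log. We then recover further features, use them to define a game, and present \OL{}.

\subsection{Hidden Features of a Network}

The \textbf{gate} $s_t(a)$ is $1$ if the unit of $t$ selects $t$ on input $a$, and $0$ otherwise. Ties are broken by a fixed rule. Let $S(a)$ be the diagonal matrix of gates. Let $z(x;a)$ be the vector of branch values on input $x$ when the gates are frozen to those of $a$, and let $z(x)=z(x;x)$. With $S=S(a)$, the frozen network reads
\[
z=GSz+Ex+b,\qquad z_o=G_o^\top Sz+E_o^\top x+b_o,
\]
where $G,E,G_o,E_o$ have integer entries. Write $G_u$ and $E_u$ for row $u$, as column vectors. The rows and biases of null branches are zero. The entry $G_{ut}$ depends on $t$ only through its unit, and vanishes unless $t$ is in an earlier layer than $u$. Within a layer, $(G_u,E_u)$ is the same linear function of $w_u$ for every proper $u$.

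For $u$ proper or $u=o$, define the backward pass from $u$ by the triangular system
\begin{equation}
\label{eq:back}
\gamma^u(a)=G_u+G^\top\delta^u(a),\qquad \delta^u(a)=S(a)\gamma^u(a).
\end{equation}
The entry $\gamma^u_t$ depends only on the unit $U$ of $t$, so we also write $\gamma^u_U$. It vanishes unless $U$ is in an earlier layer than $u$. We omit the superscript when $u=o$.

\begin{lemma}
\label{lem:id}
For all inputs $x,a$, and for $u$ proper or $u=o$,
\begin{align}
z_u(x;a)&=E_u^\top x+b_u+\delta^u(a)^\top(Ex+b),\label{eq:exp}\\
z_u(x;a)-z_u(x)&=\sum_t z_t(x)\gamma^u_t(a)\big(s_t(a)-s_t(x)\big).\label{eq:diff}
\end{align}
Let $u,v$ be proper branches of one hidden layer. If the gates are frozen and $w_v$ moves in the direction $w_u$, then the derivative of $\delta(a)$ is $\delta_v(a)\delta^u(a)$.
\end{lemma}

\begin{proof}
Suppose that $Ex+b=z-GS'z$ for a vector $z$ and a diagonal matrix $S'$. By~\eqref{eq:back},
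\[
\delta^u(a)^\top(Ex+b)=\gamma^u(a)^\top(S(a)-S')z+G_u^\top S'z .
\]
Taking $(z,S')=(z(x;a),S(a))$ gives~\eqref{eq:exp}. Taking $(z(x),S(x))$ then gives~\eqref{eq:diff}. Under the stated motion, row $v$ of $G$ has derivative $G_u$, and the other rows and $G_o$ are constant. Hence $\dot\delta=S(a)(\delta_vG_u+G^\top\dot\delta)$, whose unique solution is $\delta_v\delta^u$.
\end{proof}

The gradient of the linear piece at $x$ is $D(x)=E_o+E^\top\delta(x)$. This is the vector of decision features of~\cite{cong} for a pair of classes. By~\eqref{eq:exp}, $f(x)=\pi^\top\phi(x)$, where
\begin{align*}
\phi(x)&=\big(1,\ (\delta_t(x))_{t\text{ proper}},\ D(x)^\top x\big),\\
\pi&=\big(b_o,\ (b_t)_{t\text{ proper}},\ 1\big).
\end{align*}
We call $\phi(x)$ the \textbf{hidden features} of $x$. They form an integer vector with at most $P$ entries, whatever the depth.

An input $x$ is \textbf{live} if $\gamma_U(x)\ne0$ for every unit $U$ and every hidden layer selects at least one proper branch on $x$.

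Fix an explicit integer $Z=2^{\poly(N)}$ that bounds, in absolute value and for all inputs in $\X$, the entries of $G,E,G_o,E_o,z,\gamma^u,\phi$ and $(I-S(a)G^\top)^{-1}$. It exists because $(S(a)G^\top)^L=0$. Put
\[
\Delta=(PZ)^P,\quad \Theta=2^{P+1}(P+1)\Delta,\quad \Xi=(P+1)\Theta Z .
\]

A \textbf{configuration} is an input $a\in\X$ together with any choice of one branch per unit. Freezing the gates to that choice makes $\gamma$, $D$ and $\phi$ polynomials in the weights, of degree at most $L+1$.

\begin{lemma}
\label{lem:reg}
With probability at least $1-\tau$, a perturbed network has the following properties.
\begin{itemize}
\item[(R1)] For every list of configurations, the rank of their vectors $\phi$ and the rank of their vectors $(a,\phi)^{\otimes2}$ are as large at the actual weights as at any real weights. Also, for every configuration, each of $\gamma_U$ and $D^\top y$, for $y\in\{-2R,\dots,2R\}^d$, is nonzero at the actual weights unless it is the zero polynomial.
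\item[(R2)] Every nonzero integer vector $\xi$ with $\|\xi\|_\infty\le\Xi$ satisfies $|\pi^\top\xi|\ge\eta:=\tau/(6M(2\Xi+1)^P)$.
\item[(R3)] On every $x\in\X$, any two branches of a unit differ by at least $\theta:=\tau/(6Mn^2(2R+1)^d)$.
\end{itemize}
\end{lemma}

\begin{proof}
There are at most $Y$ configurations, and both ranks are at most $m$. For each of the two kinds of vectors, consider every list of at most $m$ configurations whose vectors are independent at some real weights, and choose a maximal minor that is a nonzero polynomial. Together with the nonzero polynomials $\gamma_U$ and $D^\top y$, this gives at most $6Y^m$ polynomials of degree at most $2(n+1)m$. If none vanishes at the actual weights, (R1) holds. By the Schwartz--Zippel bound~\cite{schwartz}, whose proof uses only independence and the bound on point probabilities, each vanishes with probability at most its degree times $2^{-B}$. So (R1) fails with probability at most $\tau/3$.

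In (R2), if $\xi$ has a nonzero coefficient on some bias, then $|\pi^\top\xi|<\eta$ has probability at most $2M\eta$. Otherwise $|\pi^\top\xi|\ge1$. In (R3), one of the two branches is proper, and the difference is its bias plus a quantity independent of that bias. It is smaller than $\theta$ in absolute value with probability at most $2M\theta$. Each union bound gives at most $\tau/3$.
\end{proof}

We call a network with these properties \textbf{regular}, and assume regularity for the rest of this section. No further randomness is used.

\begin{lemma}
\label{lem:plain}
In a plain network, an input is live if and only if every hidden layer selects a proper branch. The map $\phi$ takes at most $L$ values on the inputs that are not live. If $x$ is live and $\phi(a)=\phi(x)$, then $a=x$.
\end{lemma}

\begin{proof}
Suppose that every layer selects a proper branch. Then $\gamma_U$ is a nonempty sum of distinct monomials, one for each path from $U$ to the output through selected proper branches. Likewise, $D^\top y$ is a nonzero polynomial for $y\ne0$. By (R1), the input is live. If also $\phi(a)=\phi(x)$, then $D(a)=D(x)$ and $D(x)^\top(x-a)=0$, so $a=x$ by (R1).

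Otherwise, let $l$ be the last layer that selects no proper branch. Its outputs are zero, so the gates of later layers depend only on $l$. Moreover, $D=0$ and $\delta_t=0$ for all proper $t$ in layers up to $l$. Thus $\phi$ depends only on $l$.
\end{proof}

In particular, every input of a plain MaxOut network is live.

\subsection{A Naive Method}

\texttt{OpenAPI} tests whether inputs share a region by testing a linear system for consistency. A test for integer relations among outputs plays a similar role across regions.

\begin{lemma}
\label{lem:lll}
Let $2^p>(P+2)\Theta/\eta$. Suppose that $\phi(a^1),\dots,\phi(a^r)$ are linearly independent. From the outputs on $a^1,\dots,a^r$ and $x$ at precision $p$, one can decide in polynomial time whether $\phi(x)$ lies in their span, and if so compute its coordinates. These are fractions with numerators and denominators at most $\Delta$ in absolute value.
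\end{lemma}

\begin{proof}
Put $a^0=x$, and let $o_i$ be the integer received for $a^i$. Consider the lattice of vectors $(c,\sum_ic_io_i)$ with $c\in\mathbb Z^{r+1}$. A lattice vector of length at most $\Theta$ has
\[
\Big|\sum_ic_if(a^i)\Big|\le(P+2)\Theta2^{-p}<\eta .
\]
Since $\|\sum_ic_i\phi(a^i)\|_\infty\le\Xi$, (R2) gives $\sum_ic_i\phi(a^i)=0$. If $c\neq0$, then $c_0\ne0$ by independence, and we obtain the coordinates.

Conversely, if $\phi(x)$ is in the span, Cramer's rule gives a nonzero integer relation with $\|c\|_\infty\le\Delta$. Its lattice vector has length at most $2(P+1)\Delta$. The LLL algorithm~\cite{lll} finds in polynomial time a nonzero vector at most $2^{r/2}$ times as long as the shortest one, hence of length at most $\Theta$.
\end{proof}

We take the least such $p$, which is $\poly(N)$. Given a list $A$ of logged inputs, we greedily choose $a^1,\dots,a^r\in A$ whose features form a basis of the span of $\phi(A)$. We then compute $\psi:A\to\mathbb Q^r$ such that
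\[
\phi(a)=\Phi\psi(a),\qquad \Phi=[\phi(a^1)\cdots\phi(a^r)] .
\]
This gives the closed form $f(a)=\sum_i\psi_i(a)f(a^i)$. However, the naive method finds $\psi(a)$ only after seeing $f(a)$, and the matrix $\Phi$ remains unknown.

\subsection{Recovering the Weight Derivatives}

Let $\W_*$ be the real span of the following functions of $a\in\X$: the entries of $a$, the entries of $\phi(a)$, and the products $\delta_v(a)\delta^u_t(a)$, where $t,u,v$ are proper and $u,v$ share a hidden layer. By~\eqref{eq:exp}, these products carry the forward pass. We now compute a small space that contains $\W_*$ on the log.

Consider the polynomials $q$ of degree at most $2$ in $(a,\psi)\in\mathbb R^{d+r}$. Let $\Q(A)$ be the space of functions $a\mapsto q(a,\psi(a))$ on $A$, and let $\mathcal I(A)$ be the space of those $q$ that give the zero function. Using $\phi$ in place of $\psi$ gives the same space $\Q(A)$. Since $\phi$ has a constant entry, $\dim\Q(A)$ is the rank of the vectors $(a,\phi(a))^{\otimes2}$, and is at most $m$.

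Define $\T(A)$ as the space of maps $\zeta:A\to\mathbb R^r$ such that, for every $q\in\mathcal I(A)$,
\begin{equation}
\label{eq:tan}
\Big(a\mapsto\nabla_\psi q(a,\psi(a))^\top\zeta(a)\Big)\in\Q(A).
\end{equation}
Let $\W(A)$ be the space of functions on $A$ spanned by the entries of $a$, of $\psi(a)$, and of $\zeta(a)$ for all $\zeta\in\T(A)$. Condition~\eqref{eq:tan} is a rational linear system in $\zeta$, so all these spaces can be computed in time $\poly(N,|A|)$.

\begin{theorem}
\label{thm:tangent}
Suppose that at most $k$ inputs of $A$ are not live.
\begin{itemize}
\item[(a)] The restriction of $\W_*$ to $A$ is contained in $\W(A)$.
\item[(b)] $\dim\T(A)\le P(m+k)$.
\item[(c)] Let $A'$ be $A$ followed by $x$, and suppose $\dim\Q(A')=\dim\Q(A)$. Then $A'$ has the same basis as $A$, and restriction maps $\T(A')$ into $\T(A)$. This map is injective if $x$ is live.
\end{itemize}
\end{theorem}

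\begin{proof}
(a) Freeze the gates of every $a\in A$, and move the weights along a line through their actual value. Ranks cannot drop under a small motion, and by (R1) they cannot rise. So $a^1,\dots,a^r$ remain a basis, $\psi(a)$ varies smoothly, and the evaluation map from polynomials $q$ to functions on $A$ has constant rank. Every $q\in\mathcal I(A)$ therefore extends to a smooth family of polynomials in the kernel of that map. Differentiating $q(a,\psi(a))=0$ gives
\[
\nabla_\psi q(a,\psi(a))^\top\dot\psi(a)=-\dot q(a,\psi(a)).
\]
The right side is in $\Q(A)$, so $\dot\psi\in\T(A)$. Hence every entry of $\dot\phi=\dot\Phi\psi+\Phi\dot\psi$ lies in $\W(A)$. By Lemma~\ref{lem:id}, each product $\delta_v\delta^u_t$ is such an entry for a suitable line. The other generators of $\W_*$ lie in $\W(A)$ by definition.

(b) The pair $(a,\phi(a))$ satisfies one equation of degree at most $2$ for each entry of $\phi$. The first entry equals $1$. For each proper $t$,
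\[
\delta_t(\delta_t-\gamma_t)=0,
\]
where by~\eqref{eq:back} $\gamma_t$ is an affine function of the $\delta_v$ of later proper branches. The last entry equals $(E_o+E^\top\delta)^\top a$. Order the $\delta_t$ from the last layer to the first. Then the Jacobian of these equations with respect to $\phi$ is triangular, with diagonal entries $1$, $2\delta_t-\gamma_t=\pm\gamma_t$, and $1$. It is invertible at every live input.

Substituting $\phi=\Phi\psi$ gives at most $P$ polynomials $q_i\in\mathcal I(A)$. As $\Phi$ is injective, their $\psi$-gradients span $\mathbb R^r$ at every live $a\in A$. Thus $\zeta\in\T(A)$ is determined by the functions $\nabla_\psi q_i^\top\zeta\in\Q(A)$ and by its values at the inputs that are not live. This gives $\dim\T(A)\le Pm+Pk$.

(c) Restriction from $\Q(A')$ to $\Q(A)$ is onto, hence bijective. So a polynomial of degree at most $2$ in $(a,\phi(a))$ that vanishes on $A$ also vanishes at $x$. It follows that the basis is unchanged, that $\mathcal I(A')=\mathcal I(A)$, and that restriction preserves~\eqref{eq:tan}. If $\zeta\in\T(A')$ vanishes on $A$, then each function $\nabla_\psi q_i^\top\zeta\in\Q(A')$ vanishes on $A$, and hence at $x$. For live $x$, this forces $\zeta(x)=0$.
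\end{proof}

The log may satisfy many quadratic equations besides the $q_i$, and the observer cannot tell which are which. Theorem~\ref{thm:tangent} shows that it can safely use them all.

\subsection{A Game That Identifies the Hidden Features}

For a function space $\W$ containing the constants, let $\W^j$ be the span of the products of $j$ of its elements. For functions on $\X$, write $F\preceq F'$ if $F'-F$ is a sum of squares of elements of $\W_*^2$. For $F,F',F_i\in\W_*^2$, expanding squares gives
\begin{equation}
\label{eq:rules}
\Big(\sum_{i=1}^jF_i\Big)^2\preceq j\sum_{i=1}^jF_i^2,\qquad
FF'\preceq\frac\theta2F^2+\frac{F'^2}{2\theta}.
\end{equation}
Below, $C_1,\dots,C_4$ are explicit numbers of magnitude $2^{\poly(N)}$ that depend only on the size parameters.

\begin{theorem}
\label{thm:game}
There is a function $\beta(x;a,a')$, bounded in absolute value by $C_4$ on $\X^3$, that is affine in $x$, antisymmetric in $(a,a')$, and in $\W_*^4$ as a function of $a$. For every live $x$, as functions of $a$,
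\[
\|\phi(a)-\phi(x)\|^2\preceq\beta(x;x,a).
\]
\end{theorem}

One may read $\beta$ as the payoff when two players propose the features of $a$ and of $a'$ as those of $x$. The true features beat every other proposal, with a certificate whose degree does not grow with the depth.

\begin{proof}
The \emph{multipliers} of a unit $U$ are the function $\gamma_U$ and the functions $\delta_v\gamma^u_U$, one for each ordered pair $u,v$ of proper branches in a common hidden layer, including $u=v$. By~\eqref{eq:back}, every multiplier $\mu$ is in $\W_*$. So is $\mu s_t$ for every $t\in U$. This holds by definition for proper $t$, and by $\sum_{t\in U}s_t=1$ for null $t$. By~\eqref{eq:exp}, $\delta_v(a)z_t(x;a)$ is also in $\W_*$ whenever $v$ is proper and $t$ is in the same layer.

Let $m_U$ be the sum of the squares of the multipliers of $U$. Let $T_l=\sum_v\delta_v^2$, over the proper branches of layer $l$. Define
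\begin{multline*}
H_l(x;a,a')=\sum_{U\text{ in layer }l}T_l(a)\,\gamma_U(a)^2\,m_U(a')\\
\times\sum_{t\in U}z_t(x;a)\big(s_t(a)-s_t(a')\big).
\end{multline*}
This is affine in $x$ and lies in $\W_*^2$ as a function of $a'$. It lies in $\W_*^4$ as a function of $a$, since each term is a product of $\delta_v$, $\delta_vz_t$, $\gamma_U$, and either $\gamma_U$ or $\gamma_Us_t$.

Fix a live $x$. From now on all functions are functions of $a$. Put $d_t=s_t(a)-s_t(x)$ and
\[
e_l=\sum_{U\text{ in layer }l}\ \sum_{t\in U}m_U\,d_t^2,\qquad e_{<l}=\sum_{j<l}e_j .
\]
Each $e_l$ is a sum of squares $(\mu d_t)^2$ of elements of $\W_*$.

\emph{Step 1: a wrong gate loses the margin.} Suppose $\nu s_t\in\W_*^2$ for all $t\in U$. Then
\begin{equation}
\label{eq:margin}
\frac\theta2\sum_{t\in U}(\nu d_t)^2\preceq-\nu^2\sum_{t\in U}z_t(x)d_t .
\end{equation}
Indeed, if $U$ selects $t^*$ on $x$, the right side minus the left side is $\sum_{t\ne t^*}(z_{t^*}(x)-z_t(x)-\theta)(\nu s_t)^2$. Its coefficients are nonnegative by (R3).

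Since $x$ is live, $T_l(x)\gamma_U(x)^2$ is a positive integer. Applying~\eqref{eq:margin} to every multiplier gives
\begin{equation}
\label{eq:fwd}
\tfrac\theta2\,e_l\preceq H_l(x;x,a).
\end{equation}

\emph{Step 2: the backward pass is bounded.} For every $F\in\W_*$ and every branch $t$,
\begin{equation}
\label{eq:bdd}
(\delta_tF)^2\preceq(\gamma_tF)^2\preceq C_1F^2,\quad C_1=((n+1)Z)^{2L}.
\end{equation}
The first difference is $((\gamma_t-\delta_t)F)^2$. By~\eqref{eq:back} and~\eqref{eq:rules},
\[
(\gamma_tF)^2\preceq(n+1)Z^2\Big(F^2+\sum_v(\delta_vF)^2\Big),
\]
where $v$ ranges over later layers. Induction from the last layer proves the second inequality.

\emph{Step 3: a wrong proposal gains only through earlier errors.} Let $U$ be a unit and $v$ a proper branch, both in layer $l$. Put $\nu=\delta_v\gamma_U$ and $\epsilon_t=z_t(x;a)-z_t(x)$. Both $\nu s_t$ and $\nu\epsilon_t$ lie in $\W_*^2$ for $t\in U$. By~\eqref{eq:margin}, \eqref{eq:rules} and~\eqref{eq:bdd},
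\begin{align*}
\nu^2\sum_{t\in U}z_t(x;a)d_t
&\preceq\sum_{t\in U}\Big((\nu d_t)(\nu\epsilon_t)-\frac\theta2(\nu d_t)^2\Big)\\
&\preceq\frac1{2\theta}\sum_{t\in U}(\nu\epsilon_t)^2
\preceq\frac{C_1}{2\theta}\sum_{t\in U}(\delta_v\epsilon_t)^2 .
\end{align*}
For null $t$, $\epsilon_t=0$. For proper $t$, \eqref{eq:diff} gives
\[
\delta_v\epsilon_t=\sum_{t'}z_{t'}(x)\,(\delta_v\gamma^t_{t'})\,d_{t'},
\]
where $t'$ ranges over the layers before $l$. Here $\delta_v\gamma^t_{t'}$ is a multiplier of the unit of $t'$. Hence $(\delta_v\epsilon_t)^2\preceq nZ^2e_{<l}$. Multiply by the bounded nonnegative number $m_U(x)$, and sum over $U$ and $v$. This gives
\begin{equation}
\label{eq:rev}
H_l(x;a,x)\preceq C_2\,e_{<l}.
\end{equation}

\emph{Step 4: combining the layers.} Going down from $l=L$, define $\omega_l=\frac2\theta(1+C_2\sum_{j>l}\omega_j)$. These numbers are $2^{\poly(N)}$. By~\eqref{eq:fwd} and~\eqref{eq:rev}, the function
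\[
H(x;a,a')=\sum_l\omega_l\big(H_l(x;a,a')-H_l(x;a',a)\big)
\]
satisfies $e:=\sum_le_l\preceq H(x;x,a)$.

It remains to bound the features by $e$. From~\eqref{eq:back},
\[
\delta(a)-\delta(x)=(I-S(x)G^\top)^{-1}\big(\gamma_t(a)d_t\big)_t .
\]
So the square of every entry of $\delta(a)-\delta(x)$, and of $D(a)-D(x)$, is $\preceq2^{\poly(N)}e$. The last entry of $\phi(a)-\phi(x)$ is
\[
D(a)^\top(a-x)+(D(a)-D(x))^\top x .
\]
By~\eqref{eq:rules} and by~\eqref{eq:bdd} with $F=a_j-x_j$, the square of the first term is $\preceq2^{\poly(N)}\|a-x\|^2$. Thus
\[
\|\phi(a)-\phi(x)\|^2\preceq C_3(e+\|a-x\|^2).
\]
The theorem follows with
\[
\beta(x;a,a')=C_3\big(H(x;a,a')+\|a'-x\|^2-\|a-x\|^2\big),
\]
which is affine in $x$ because $\|x\|^2$ cancels.
\end{proof}

\subsection{The \OL{} Method}

The observer does not know $\beta$. \OL{} keeps a list $A$ of inputs, uses $\W(A)$ to build a convex set of strategies, and learns the payoff from its mistakes.

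\textbf{Strategies.} Choose $A_0\subseteq A$ such that restriction from $\W(A)^4$ to $\mathbb R^{A_0}$ is bijective. For $\lambda\in\mathbb R^{A_0}$, write $\lambda[F]=\sum_{a\in A_0}\lambda_aF(a)$.

Let $A'$ be $A$ followed by $x$. We call $x$ \textbf{tame} if
\begin{enumerate}
\item[(i)] $\dim\Q(A')=\dim\Q(A)$,
\item[(ii)] restriction from $\T(A')$ to $\T(A)$ is bijective, and
\item[(iii)] $\dim\W(A')^4=\dim\W(A)^4$.
\end{enumerate}
No input is tame when $A$ is empty. By (i) and (ii), $\W(A')$ restricts onto $\W(A)$. By (iii), there is then a unique $\lambda^x\in\mathbb Q^{A_0}$ with
\begin{equation}
\label{eq:eval}
\lambda^x[F]=F(x)\quad\text{for all }F\in\W(A')^4 .
\end{equation}
Once $f(x)$ is read, tameness and $\lambda^x$ are computed from the vectors $(a,\psi(a))$ by a fixed number of stages of rational linear algebra. Hence $\|\lambda^x\|_\infty\le\Gamma$ for an explicit $\Gamma\ge1$ with $\log\Gamma=\poly(N,|A|)$. The strategy set is
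\begin{multline*}
\K=\{\lambda\in\mathbb R^{A_0}:\ \lambda[1]=1,\ \|\lambda\|_\infty\le\Gamma,\\
\lambda[F^2]\ge0\text{ for all }F\in\W(A)^2\}.
\end{multline*}
It is compact and convex. It contains the standard simplex, and by~\eqref{eq:eval} it contains $\lambda^x$ for every tame $x$. Its last condition says that an explicit matrix is positive semidefinite.

\textbf{Payoffs.} A payoff is a tuple $J=(J_0,\dots,J_d)$ of antisymmetric matrices indexed by $A_0$. Put $J(x)=J_0+\sum_jx_jJ_j$ and $\rho=1/(2P\Delta^3)$. By antisymmetry and the minimax theorem,
\[
\min_{\lambda'\in\K}\max_{\lambda\in\K}\lambda^\top J(x)\lambda'=0 .
\]

We use two standard consequences of the ellipsoid method~\cite[Theorems 4.3.13 and 3.2.1]{gls}. Polynomial here means polynomial in the dimension and in $\ell$.
\begin{itemize}
\item[(E1)] Let a compact convex set have a polynomial time membership test. Suppose that it lies in a ball of radius $2^\ell$ and contains a given ball of radius $2^{-\ell}$ in its given affine hull. Let a $2^\ell$-Lipschitz convex function be computable to any precision in polynomial time. Then a rational point of the set whose value is within $2^{-\ell}$ of the minimum can be found in polynomial time.
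\item[(E2)] There is a polynomial time \emph{cutting procedure} that repeatedly proposes a rational point and receives a rational linear functional, called a cut. It has a polynomial budget $T$ with the following property. After $T$ cuts, there is no ball of radius $2^{-\ell}$, within distance $2^\ell$ of the origin, on which every cut exceeds its value at the corresponding proposal.
\end{itemize}
Applying (E1) to the inner and then the outer problem, we can find in polynomial time a point $\hat\lambda\in\K$ with
\begin{equation}
\label{eq:equil}
\lambda^\top J(x)\hat\lambda\le\rho^2/2\quad\text{for all }\lambda\in\K .
\end{equation}
We run the cutting procedure on the space of payoffs, with
\[
\ell=\big\lceil\log_2\big(8C_4|A|^2\Gamma^2(1+dR)/\rho^2\big)\big\rceil .
\]
Figure~\ref{fig:alg} gives the method.

\begin{figure}[t]
\hrule\medskip
Start with $A$ empty. In each round, on input $x$:
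\begin{enumerate}
\item If $A$ is empty, predict $0$. Otherwise, let $J$ be the current proposal and find $\hat\lambda$ satisfying~\eqref{eq:equil}. Round each entry of $\hat\lambda[\psi]$ to the nearest fraction with denominator at most $\Delta$, obtaining $\hat\psi$. Predict $\sum_i\hat\psi_if(a^i)$.
\item Read the output and apply Lemma~\ref{lem:lll}. If $A$ is nonempty and $\phi(x)=\Phi\hat\psi$, end the round. Otherwise the round is a \textbf{miss}.
\item If $x$ is not tame, append it to $A$, recompute $\K$, and restart the cutting procedure.
\item If $x$ is tame, send the cut $J'\mapsto(\lambda^x)^\top J'(x)\hat\lambda$. Restart the procedure if it has received $T$ cuts.
\end{enumerate}
\hrule
\caption{The \OL{} method.}
\label{fig:alg}
\end{figure}

\begin{theorem}
\label{thm:main}
With probability at least $1-\tau$, a perturbed network of any depth has the following properties, simultaneously for all sequences of inputs, at precision $p=\poly(N)$.
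\begin{itemize}
\item[(a)] If at most $k$ rounds have inputs that are not live, then \OL{} makes $\poly(N,k)$ inexact predictions and takes time $\poly(N,k)$ per round.
\item[(b)] If the network is plain, then \OL{}, with the table described in the proof, makes $\poly(N)$ inexact predictions on live inputs and takes time $\poly(N)$ per round. This holds however many inputs are not live.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reg}, it suffices to treat regular networks. Every inexact prediction is a miss, and the state changes only on misses.

(a) We first bound $|A|$. Put $m_1=P(m+k)$ and $m_2=d+P+Pm_1$. By Theorem~\ref{thm:tangent}(b), at all times
\[
\dim\Q(A)\le m,\quad\dim\T(A)\le m_1,\quad\dim\W(A)^4\le m_2^4 .
\]
The first dimension never decreases. So at most $m+k$ insertions either raise it or insert an input that is not live. Consider any other insertion. By Theorem~\ref{thm:tangent}(c), either it lowers $\dim\T(A)$, or (i) and (ii) hold. In the second case, (iii) fails and $\dim\W(A)^4$ rises. Therefore
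\[
|A|\le(m+k+1)(m_1+1)(m_2^4+1)=\poly(N,k).
\]
This also gives the time bound, with the rounding done by continued fractions.

Next we bound the misses between restarts, while $A$ is fixed. Define the payoff $J^*$ by $J^*(x)_{a,a'}=\beta(x;a,a')$. Its entries are at most $2C_4$ in absolute value. Let $x$ be live and tame. By Theorem~\ref{thm:tangent}(a), the identity~\eqref{eq:eval} applies to $\W_*^4$, and every $\lambda\in\K$ is nonnegative on squares of elements of $\W_*^2$. Theorem~\ref{thm:game} then gives
\begin{align*}
(\lambda^x)^\top J^*(x)\hat\lambda&=\hat\lambda[\beta(x;x,\cdot)]\\
&\ge\hat\lambda\big[\|\phi-\phi(x)\|^2\big]\ge\|\hat\lambda[\phi]-\phi(x)\|^2 .
\end{align*}
The last step uses $\hat\lambda[(F-\hat\lambda[F])^2]\ge0$.

By Cramer's rule, $\Phi$ has a left inverse with entries at most $\Delta$ in absolute value. If $\|\hat\lambda[\phi]-\phi(x)\|<\rho$, then $\|\hat\lambda[\psi]-\psi(x)\|_\infty<1/(2\Delta^2)$. Distinct fractions with denominators at most $\Delta$ differ by at least $1/\Delta^2$, so rounding returns $\psi(x)$ and there is no miss.

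Consequently, the cut from a miss on a live input has value at least $\rho^2$ at $J^*$. Changing each entry of $J^*$ by at most $2^{-\ell}$ changes this value by at most $|A|^2\Gamma^2(1+dR)2^{-\ell}<\rho^2/2$. At the current proposal, the value is at most $\rho^2/2$, by~\eqref{eq:equil} and $\lambda^x\in\K$. By (E2), every run of $T$ cuts must therefore include an input that is not live. There are at most $|A|+k$ restarts, with at most $T+1$ misses between consecutive ones. This proves (a), with misses in place of inexact predictions.

(b) Keep a table of the rounds that changed the state. If $x$ is an input in the table, predict its stored output and end the round. Otherwise run \OL{}, but skip the update if $\phi(x)=\phi(a)$ for some $a$ in the table. Lemma~\ref{lem:lll} tests this equality.

By Lemma~\ref{lem:plain}, no update on a live input is skipped, and the table contains at most $L$ inputs that are not live. The rounds in the table form a run of \OL{} in which every round is a miss. By (a) with $k=L$, there are $\poly(N)$ of them. They include every inexact prediction on a live input.
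\end{proof}

\section{Consequences and Limits}
\label{sec:cons}

We consider two questions about plain networks: (1) Can a log replace the API? (2) Are the assumptions needed?

\subsection{Can a Log Replace the API?}

Write $\mathbf e_j$ for the $j$-th coordinate vector. A distribution $\mathcal D$ on $\X$ is \textbf{$\alpha$-smooth} if $\mathcal D(x)\le\alpha\mathcal D(x+\mathbf e_j)$ whenever both points are in $\X$.

\begin{corollary}
\label{cor:pac}
For every regular plain network, every distribution $\mathcal D$ on $\X$ and every $\varepsilon>0$, a predictor can be built from independent logged calls in time $\poly(N,1/\varepsilon)$ such that
\[
\Pr[x\text{ is live and its prediction is inexact}]\le\varepsilon .
\]
The probability is over the construction and a fresh $x\sim\mathcal D$.

If $\mathcal D$ is $\alpha$-smooth, then outside an event of probability $(1+d\alpha)\varepsilon$, the predictor also gives $D(x)$ exactly whenever $x$ is live and all $x+\mathbf e_j$ are inputs with the same gates as $x$.
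\end{corollary}

\begin{proof}
Let $K$ be the bound on mistakes in Theorem~\ref{thm:main}(b). Run the method on $i$ examples, where $i$ is uniform in $\{0,\dots,\lceil K/\varepsilon\rceil-1\}$, and freeze its state. Its error probability is the average error probability of the first $\lceil K/\varepsilon\rceil$ rounds, which is at most $\varepsilon$.

If $\mathcal D$ is $\alpha$-smooth, then $x+\mathbf e_j$ is a live input with an inexact prediction with probability at most $\alpha\varepsilon$. Liveness depends only on the gates, and $D_j(x)=f(x+\mathbf e_j)-f(x)$ when the gates agree. A union bound finishes the proof.
\end{proof}

In this situation, the interpretation computed by \texttt{OpenAPI} is available with no call to the API, even for the instance being interpreted.

\subsection{Are the Assumptions Needed?}
\label{sec:limits}

The restriction to live inputs cannot be removed. The argument adapts the idea of~\cite{dsv} to our perturbation model.

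\begin{proposition}
Suppose that perturbed plain ReLU networks with two hidden layers can be learned as in Corollary~\ref{cor:pac}, with errors counted on all inputs. Then intersections of polynomially many halfspaces on $\{0,1\}^d$ are PAC learnable in polynomial time.
\end{proposition}

\begin{proof}
Write the intersection as $\{x:g_i(x)<0\text{ for all }i\}$, where the $g_i$ are affine, have integer coefficients of polynomial length, and take odd values. Its indicator is the network
\[
\max\Big(1-2\sum_i\max(g_i(x),0),\ 0\Big).
\]
Perturb it as in Section~\ref{sec:prob}, with a sufficiently small $\sigma=2^{-\poly(d)}$. Before rescaling, its output is $b_o$ outside the intersection and $b_o+w_ob$ inside, where $b$ is the bias of the second layer. The distributions of these three parameters do not depend on the halfspaces. A reduction can sample them, turn labeled examples into a log, and threshold the learned predictions at $1/2$.
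\end{proof}

Klivans and Sherstov~\cite{ks} showed that such a learner would break lattice based public key cryptosystems.

Precision is needed too. Replace each null branch above by a proper branch whose unperturbed parameters are zero. Every input is now live. If the outputs are rounded more coarsely than the effect of the perturbation, the log again contains only the labels of the intersection.

\section{Conclusions}
\label{sec:con}

We have shown that a perturbed ReLU or MaxOut network of any depth can be reverse engineered on its live inputs, in polynomial time, from an arbitrary log of sufficiently precise outputs. The outputs reveal the backward pass up to a change of basis. The quadratic equations of the backward pass then reveal a small space containing its weight derivatives, and these suffice for prediction.

Two questions remain open. Our proof needs the biases to carry more bits than the weights, and we do not know whether the theorem holds at unbounded depth when both are real. It also needs independent weights, so it does not cover convolutional layers.

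\end{document}
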